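\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Geo}{Q^*_{\mathrm{Geo}}}
\newcommand{\Met}{Q^*_{\mathrm{Met}}}

\title{A Short Proof of Contraction and Robustness\\ for the Variational Median Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Variational Median Posterior (VM-Posterior) of Madrid Padilla, Fan and Lin is a Wasserstein median of variational approximations to subset posteriors with powered likelihoods. We give a short proof of their main theorem, the concentration of each approximation around the true parameter, and of the resulting robustness of the median. The proof integrates one lower bound for the negative log-likelihood ratio against the variational posterior. That bound comes from the Wong--Shen inequality, on which the original analysis also rests, after a small amount of mass is moved to a point that is never observed. We need no contraction result for the exact posterior, no bound on the variational gap and no change of measure. Three of the five original error terms disappear, together with the condition linking the number of subsets to the rate. The argument also avoids a step of the original proof that fails for likelihood powers greater than one.
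\end{abstract}

\section{Introduction}

A single outlier can move a posterior distribution far from the truth, and a large sample can make that distribution expensive to compute. The M-Posterior of \citet{minsker2017} addresses both problems by splitting the data into $m$ groups and taking a median of the group posteriors. \citet{mfl}, abbreviated MFL below, raise each group likelihood to the power $m$ and replace the resulting posterior by a variational approximation. Their main theorem (Theorem~7, in their Section~3) says that each approximation is close to the true parameter in Wasserstein distance. Their Corollary~8 deduces that the median is close to it with probability exponentially near one, even under contamination.

The proof in MFL follows the approach of \citet{zhang2020} and \citet{ohn2024}. It bounds the numerator and denominator of the exact posterior, bounds the variational gap, and transfers contraction to the approximation by the Donsker--Varadhan inequality. For powers below one, \citet{alquier2020} and \citet{yang2020} work more directly with the variational objective. They use the fact that a fractional power of a likelihood ratio has mean at most one. For a power $m>1$ this is false, and so is the gap bound that MFL derive from it (Appendix~\ref{app-gap}).

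Later work treats related procedures under other hypotheses. \citet{yan2025} study a min-max median of powered posteriors in smooth parametric models, with a Gaussian mean-field family. \citet{fan2025} analyze bagged variational posteriors, again through the variational gap. We know of no other proof of the theorem of MFL.

We regard the variational posterior as a penalized maximum likelihood estimator whose value is a distribution. Our contributions are as follows.
\begin{itemize}
\item \textbf{Concentration}: We prove the main theorem of MFL from one short lemma and Markov's inequality. Dividing the variational objective by $m$ removes the power from the likelihood, so no moment of a powered likelihood ratio is needed. The only external result is the inequality of \citet{wong1995}, which MFL also use without proof and on which their entropy assumption is based.
\item \textbf{Robustness}: We obtain their guarantee for both medians from the triangle inequality and a union bound. It holds for every $m$, and the outliers may be chosen after the data are seen.
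\end{itemize}

Several ingredients are classical. Comparing a minimizer with a fixed competitor and peeling the parameter space into shells are standard in M-estimation \citep{geer2000}. The comparison is also how \citet{alquier2020} and \citet{yang2020} use the variational objective. Bounds similar to our Lemma~\ref{lem} can be obtained by empirical process methods; see \citet{birge1998} and \citet[Chapter~7]{geer2000}. The median argument goes back to \citet{nemirovski1983}, and was developed by \citet{minsker2015} and \citet{hsu2016}. What we add is the observation that an extra sample point turns the Wong--Shen inequality into a bound on the whole parameter space, and that this bound suffices for every variational family and every power.

\subsection{Outline}

Section~\ref{sec-setup} recalls the method and its assumptions. Section~\ref{sec-main} states the results and compares them with those of MFL, and Section~\ref{sec-conc} concludes. Appendices~\ref{app-lem}--\ref{app-cor} contain the complete proofs. Appendix~\ref{app-ex} gives three examples concerning the formulation in MFL, none of which is used in the proofs.

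\subsection{Notation}

For nonnegative functions on a measure space, put $h(f,g)=\|\sqrt f-\sqrt g\|_{L^2}$. For probability densities, $h^2(f,g)=2-2\int\sqrt{fg}\le2$. A bracket $[f,g]$ is the set of functions between $f$ and $g$, and its size is $h(f,g)$. We write $H_{[]}(u;\mathcal F)$ for the logarithm of the least number of brackets of size at most $u$ that cover $\mathcal F$. A set of parameters is identified with its set of densities, and an entropy integral over an empty range is zero. Finally, $\KL$ is the Kullback--Leibler divergence and $Q[f]=\int f\,dQ$.

Some authors divide the Hellinger metric on the parameter space by $\sqrt2$. This enlarges the balls in Assumption~\ref{as-ent} and shrinks the distances in our conclusions, so the results hold under that convention too.

\section{The VM-Posterior}\label{sec-setup}

This section recalls the construction of MFL and the two conditions under which it is analyzed.

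\subsection{Model Setup and Data Partitioning}

Let $\{P_\theta:\theta\in\Theta\}$ be distributions on $\mathbb R^D$ with jointly measurable densities $p_\theta$. The space $\Theta$ is separable under the metric $\rho(\theta,\theta')=h(p_\theta,p_{\theta'})$ and carries a prior $\Pi$. Before any contamination, $X_1,\dots,X_n$ are i.i.d.\ from $P_0=P_{\theta_0}$, with density $p_0$. We fix disjoint groups of indices $G_1,\dots,G_m$, each of size $l=\lfloor n/m\rfloor$.

Write $\rho(\theta)=\rho(\theta,\theta_0)$ and $\delta_0=\delta_{\theta_0}$. Let $W$ be the $1$-Wasserstein distance induced by $\rho$. The only coupling of $Q$ with $\delta_0$ is the product, so
\begin{equation}\label{eq-W}
W(Q,\delta_0)=Q[\rho]\le Q[\rho^2]^{1/2}.
\end{equation}

\subsection{Likelihood Power Adjustment and Variational Posterior}

Given a family $\mathcal Q$ of distributions on $\Theta$, the powered posterior of group $j$ and its variational approximation are
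\[
\Pi^{(j)}(d\theta)\propto\prod_{i\in G_j}p_\theta(X_i)^m\,\Pi(d\theta),
\qquad
\Qh^{(j)}\in\argmin_{Q\in\mathcal Q}\KL(Q,\Pi^{(j)}).
\]
As in MFL, minimizers are taken to exist and to be measurable, and $\Qh^{(j)}$ depends only on the data in group $j$. Let $\eps_l>0$ be the target rate. In MFL it is the oracle rate $\eta_{l,m}+\zeta_{l,m}$, the sum of an approximation error and an estimation error.

\begin{assumption}[Prior and variational family]\label{as-prior}
For some $Q^\circ\in\mathcal Q$ and $c_5>0$,
\[
\KL(Q^\circ,\Pi)+ml\int\KL(P_0,P_\theta)\,Q^\circ(d\theta)\le c_5\,l\eps_l^2 .
\]
\end{assumption}

The second condition refers to Theorem~1 of \citet{wong1995}, which we state next.

\begin{theorem}[Wong and Shen]\label{thm-ws}
There are universal constants $c_1,\dots,c_4>0$ with the following property. Let $Y_1,\dots,Y_l$ be i.i.d.\ with density $p_0$ on a $\sigma$-finite measure space, let $\mathcal F$ be a class of densities on that space, and let $s>0$. If
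\[
\int_{s^2/2^8}^{\sqrt2s}H_{[]}^{1/2}(u/c_3;\mathcal F)\,du\le c_4\sqrt l\,s^2,
\]
then, in outer probability,
\[
\Pr\Big(\sup_{f\in\mathcal F:\,h(f,p_0)\ge s}\ \prod_{i=1}^l\frac{f}{p_0}(Y_i)\ge e^{-c_1ls^2}\Big)\le4e^{-c_2ls^2}.
\]
\end{theorem}

Fix any such constants. Decreasing $c_1$ preserves the statement, so we take $c_1\le1$. Put
\[
C_1=\sqrt{6/c_1},\qquad C_2=1+4/c_2,\qquad B(\theta_0,s)=\{\theta:\rho(\theta)\le s\}.
\]

\begin{assumption}[Entropy]\label{as-ent}
For every $s\ge\eps_l$,
\[
\int_{s^2/2^8}^{\sqrt2s}H_{[]}^{1/2}\big(u/c_3;B(\theta_0,\sqrt2s)\big)\,du\le c_4\sqrt l\,s^2 .
\]
\end{assumption}

This is the local Wong--Shen condition, which MFL impose with critical radius $\zeta_{l,m}\le\eps_l$. They display the inequality only at that radius, but their proof takes it to hold at all larger radii as well. We have made this explicit because it is necessary: if only one ball is constrained, their theorem is false (Appendix~\ref{app-radius}). If the entropy of all of $\Theta$ is used in place of that of the ball, one radius $\zeta\le\eps_l$ does suffice. Indeed, the substitution $u=sv/\zeta$ shows that the integral at $s\ge\zeta$ is then at most $s/\zeta$ times the integral at $\zeta$.

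\subsection{Aggregation Step}

The VM-Posterior is either of two medians. The \emph{geometric median} is
\[
\Geo\in\argmin_{Q\in\mathcal Q}\sum_{j=1}^mW(Q,\Qh^{(j)}).
\]
For the \emph{metric median}, consider the closed $W$-balls that are centered at some $\Qh^{(k)}$ and contain $\Qh^{(j)}$ for more than half of the indices $j$. Then $\Met$ is the center of one with least radius.

\section{Robustness of the VM-Posterior}\label{sec-main}

We first bound the likelihood of one uncontaminated group, then treat its variational posterior, and finally pass to the median. For a fixed group $G_j$, define
\[
L(\theta)=\sum_{i\in G_j}\log\frac{p_0}{p_\theta}(X_i),
\]
which almost surely takes values in $(-\infty,\infty]$.

\begin{lemma}\label{lem}
Suppose Assumption~\ref{as-ent} holds and $\eps_l\le r\le1$. With probability at least $1-4/(c_2lr^2)$,
\begin{equation}\label{eq-minor}
L(\theta)\ge\frac{c_1}{2}\,l\rho(\theta)^2-2lr^2\qquad\text{for all }\theta\in\Theta .
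\end{equation}
\end{lemma}

The lemma covers parameters near $\theta_0$, about which Theorem~\ref{thm-ws}, applied to the model itself, says nothing. These parameters matter because a distribution $Q$ could offset mass far from $\theta_0$ with very negative values of $L$ nearby. Since \eqref{eq-minor} holds everywhere, it can be integrated against any data-dependent distribution. This gives the main result.

\begin{theorem}\label{thm-main}
Let $X_1,\dots,X_n$ be i.i.d.\ from $P_0$, and suppose Assumptions~\ref{as-prior} and~\ref{as-ent} hold. For every $j$ and every $t\ge1$,
\begin{equation}\label{eq-main}
\Pr\Big(\Qh^{(j)}[\rho^2]^{1/2}>C_1t\eps_l\Big)\le\frac1{t^2}\Big(\frac{C_2}{l\eps_l^2}+\frac{c_5}{m}\Big).
\end{equation}
In particular, for every $R\ge C_1\sqrt{C_2}/2$,
\begin{equation}\label{eq-mainW}
\Pr\Big(W(\Qh^{(j)},\delta_0)>2R\eps_l\Big)\le\frac1{l\eps_l^2}+\frac{c_5}{m}.
\end{equation}
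\end{theorem}

Theorem~7 of MFL asserts that, when $l\eps_l^2\ge1$ and $R$ is a sufficiently large constant,
\begin{multline}\label{eq-mfl}
\Pr\Big(W(\Qh^{(j)},\delta_0)\ge2R\eps_l+e^{-ml\eps_l^2}\Big)\\
\le e^{-c_1R^2l\eps_l^2/2}+4e^{-c_2^2R^2l\eps_l^2}+\frac1{l\eps_l^2}+\frac{2c_5}{m}+\frac{c_5}{Rm\eps_l}.
\end{multline}
This follows from \eqref{eq-mainW}, which gives a smaller bound for a larger event. The last term of \eqref{eq-mfl} makes that bound vacuous unless $m>c_5/(R\eps_l)$, and \eqref{eq-mainW} has no such term. Moreover, the right side of \eqref{eq-main} can be made as small as desired by the choice of $t$. The robustness statement therefore needs no side condition on $m$.

\begin{corollary}\label{cor}
Suppose Assumptions~\ref{as-prior} and~\ref{as-ent} hold, $l\eps_l^2\ge1$ and $0\le\kappa<1/3$. Let at most $\lfloor\kappa m\rfloor$ points of an i.i.d.\ sample from $P_0$ be replaced by arbitrary values. The positions and the values may depend on the sample. There is $R_0$, depending only on $c_1,c_2,c_5$, such that for all $R\ge R_0$,
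\[
\Pr\Big(\max\big\{W(\Geo,\delta_0),\,W(\Met,\delta_0)\big\}>3R\eps_l\Big)\le7^{-m}.
\]
\end{corollary}

Corollary~8 of MFL has the larger radius $1.52\,(2R\eps_l+e^{-ml\eps_l^2})$ and the probability bound $e^{-m(1-\kappa)\psi(\alpha,q)}$, where
\[
\psi(\alpha,q)=(1-\alpha)\log\frac{1-\alpha}{1-q}+\alpha\log\frac\alpha q,
\qquad q=\frac17,\qquad\alpha=\frac{3/7-\kappa}{1-\kappa}.
\]
Since $q<\alpha<1$, we have $\psi(\alpha,q)\le\log(1/q)$. Their bound is thus at least $7^{-m}$, and Corollary~\ref{cor} implies their result. The same comparison covers their version for the metric median, where $q=1/4$ and $\alpha=(1/2-\kappa)/(1-\kappa)$. The factor $1.52$ in MFL comes from a lemma for Hilbert spaces. We use only that $W$ is a metric, and absorb a larger factor into $R$.

Theorem~\ref{thm-main} also gives contraction in the usual sense. Take $t=\sqrt{C_2}$ and apply Markov's inequality under $\Qh^{(j)}$. For every $R>0$,
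\begin{equation}\label{eq-mass}
\E\,\Qh^{(j)}(\rho\ge R\eps_l)\le\frac{C_1^2C_2}{R^2}+\frac1{l\eps_l^2}+\frac{c_5}{m}.
\end{equation}
A companion statement in MFL, their Theorem~3, has terms exponentially small in $R^2l\eps_l^2$ in place of the first term, and $3c_5/m$ in place of the last. We do not recover that form. It is false for general variational families, and the order $R^{-2}$ in \eqref{eq-mass} is the best possible (Appendix~\ref{app-tail}).

\section{Conclusion and Future Direction}\label{sec-conc}

The concentration and robustness of the VM-Posterior follow from a quadratic lower bound on $L$ and the definition of a minimizer. The likelihood power causes no difficulty, since it only reduces the weight of the prior penalty. We have not optimized the constants, nor considered the Bernstein--von Mises results of MFL. A natural next question is which variational families admit exponential tails in \eqref{eq-mass}.

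\appendix

\section{Proof of Lemma~\ref{lem}}\label{app-lem}

\begin{proof}
Add a point $\dagger$ to the sample space, give it unit mass under the dominating measure, and set $p_0(\dagger)=0$. Let $a=1-r^2/2\in[1/2,1)$, and define probability densities
\[
f_\theta=a^2p_\theta\ \text{ on }\mathbb R^D,\qquad f_\theta(\dagger)=1-a^2 .
\]
Then
\begin{equation}\label{eq-id}
h^2(f_\theta,p_0)=2-2a\int\sqrt{p_\theta p_0}=r^2+a\rho(\theta)^2,
\qquad
\prod_{i\in G_j}\frac{f_\theta}{p_0}(X_i)=a^{2l}e^{-L(\theta)} .
\end{equation}
In particular, every $f_\theta$ is at distance at least $r$ from $p_0$.

For $k\ge1$, put $s_k=\sqrt k\,r$ and $\Theta_k=\{\theta:(k-1)r^2\le a\rho(\theta)^2<kr^2\}$. These sets partition $\Theta$, and on $\Theta_k$ we have
\[
h(f_\theta,p_0)\ge s_k,\qquad\rho(\theta)\le\sqrt2\,s_k .
\]
Multiply both ends of a bracket containing $p_\theta$ by $a^2$, and give both the value $1-a^2$ at $\dagger$. The result is a bracket containing $f_\theta$, of no larger size. By Assumption~\ref{as-ent}, Theorem~\ref{thm-ws} therefore applies to $\{f_\theta:\theta\in\Theta_k\}$ with $s=s_k$. Outside an event of probability at most
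\[
\sum_{k\ge1}4e^{-c_2klr^2}=\frac4{e^{c_2lr^2}-1}\le\frac4{c_2lr^2},
\]
we obtain from \eqref{eq-id}, for all $k$ and all $\theta\in\Theta_k$,
\[
a^{2l}e^{-L(\theta)}\le e^{-c_1ls_k^2}\le e^{-c_1l\rho(\theta)^2/2}.
\]
Take logarithms and use $\log a\ge-r^2$, which holds for $r\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm-main}}\label{app-main}

\begin{proof}
Put $r=t\eps_l$. Since $\rho^2\le2<C_1^2$, the event in \eqref{eq-main} is empty if $r>1$, so assume $r\le1$. Define
\[
Z=\frac1m\KL(Q^\circ,\Pi)+Q^\circ\big[L+e^{-L}\big].
\]
The integrand is positive, because $x+e^{-x}\ge1$. For each $\theta$ we have $\E L(\theta)=l\,\KL(P_0,P_\theta)$ and $\E e^{-L(\theta)}\le1$. Tonelli's theorem and Assumption~\ref{as-prior} give $\E Z\le1+c_5l\eps_l^2/m$. By Markov's inequality and Lemma~\ref{lem}, both $Z\le lr^2$ and \eqref{eq-minor} hold outside an event of probability at most
\[
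\frac{1+c_5l\eps_l^2/m+4/c_2}{lr^2}=\frac1{t^2}\Big(\frac{C_2}{l\eps_l^2}+\frac{c_5}m\Big).
\]

Suppose both hold. Then $L$ is bounded below, and it is finite almost surely under $Q^\circ\ll\Pi$. Hence $0<\Pi[e^{-mL}]<\infty$, and for every $Q$,
\[
\KL(Q,\Pi^{(j)})=mQ[L]+\KL(Q,\Pi)+\log\Pi[e^{-mL}],
\]
where both sides may be $+\infty$. Thus $\Qh^{(j)}$ minimizes $Q[L]+\KL(Q,\Pi)/m$ over $\mathcal Q$. Integrate \eqref{eq-minor}, use $\KL(\Qh^{(j)},\Pi)\ge0$, and compare with $Q^\circ$:
\[
\frac{c_1}2\,l\,\Qh^{(j)}[\rho^2]-2lr^2\ \le\ \Qh^{(j)}[L]\ \le\ Q^\circ[L]+\frac1m\KL(Q^\circ,\Pi)\ \le\ Z\ \le\ lr^2 .
\]
So $\Qh^{(j)}[\rho^2]\le6r^2/c_1=C_1^2r^2$, which proves \eqref{eq-main}. For \eqref{eq-mainW}, use \eqref{eq-W} and take $t=2R/C_1\ge\sqrt{C_2}\ge1$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app-cor}

\begin{proof}
Let $t=14^6\sqrt{C_2+c_5}$, $b=C_1t\eps_l$ and $R_0=5C_1t$. Call $j$ \emph{good} if $W(\Qh^{(j)},\delta_0)\le b$, and \emph{bad} otherwise. Before contamination the indices are bad independently, each with probability at most $14^{-12}$, by \eqref{eq-W} and \eqref{eq-main}. By a union bound over sets of indices, the probability that at least $2m/21$ are bad is at most
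\[
2^m\,(14^{-12})^{2m/21}\le7^{-m}.
\]
Outside this event, fewer than $2m/21+m/3=3m/7$ indices are bad after contamination. Fix an index $k$ that is good after contamination. We show that both medians lie within $15b=3R_0\eps_l$ of $\delta_0$.

Let $\Delta=W(\Geo,\delta_0)$. By the triangle inequality, the difference
\[
W(\Geo,\Qh^{(j)})-W(\Qh^{(k)},\Qh^{(j)})
\]
is at least $\Delta-3b$ for good $j$, and at least $-(\Delta+b)$ for every $j$. If $\Delta>15b$, the sum of these differences is at least
\[
\frac{4m}7(\Delta-3b)-\frac{3m}7(\Delta+b)=\frac m7(\Delta-15b)>0 .
\]
Since $\Qh^{(k)}\in\mathcal Q$, this contradicts the definition of $\Geo$.

The ball of radius $2b$ about $\Qh^{(k)}$ contains $\Qh^{(j)}$ for every good $j$. So the ball defining $\Met$ has radius at most $2b$. It covers a majority of the indices, hence a good one, and $W(\Met,\delta_0)\le3b$.
\end{proof}

\section{Auxiliary Examples}\label{app-ex}

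\subsection{The Variational Gap}\label{app-gap}

Proposition~1 of MFL bounds $\E\,\KL(\Qh^{(j)},\Pi^{(j)})$ by the left side of Assumption~\ref{as-prior}. Its proof uses $\E\,\Pi[e^{-mL}]\le1$. Take $\Theta=\{0,1\}$, $P_\theta=N(\theta,1)$, $\theta_0=0$, the uniform prior and $\mathcal Q=\{\delta_0\}$. The claimed bound is $\log2$. However,
\[
\E\,\KL(\delta_0,\Pi^{(j)})=\E\log\big(1+e^{-mL(1)}\big)\ge m\,\E\max\{-L(1),0\},
\]
which tends to infinity with $m$ when $l$ is fixed.

\subsection{Entropy of a Single Ball}\label{app-radius}

Let $P_0$ be uniform on $[0,1]$, and cut this interval into $2l$ equal cells. The other members of the model are the densities $2\cdot\mathbf 1_A$, where $A$ is a union of $l$ cells. There are at most $4^l$ of them, each at distance $\beta=(2-\sqrt2)^{1/2}$ from $p_0$. Give $\theta_0$ prior mass $1/2$ and spread the rest uniformly. Let $\mathcal Q$ contain all distributions, and take $m=l\ge2$ and $\eps_l=l^{-1/4}$.

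Assumption~\ref{as-prior} holds with $Q^\circ=\delta_0$ and $c_5=1$. For large $l$ the ball $B(\theta_0,\sqrt2\eps_l)$ is a single point, so the entropy inequality holds at $s=\eps_l$. Some $A$ contains all $l$ observations of the group, so the posterior odds against $\theta_0$ are at least $2^{lm}4^{-l}\ge1$. Hence $W(\Qh^{(j)},\delta_0)\ge\beta/2$ almost surely. For fixed $R$, both the radius and the probability bound in \eqref{eq-mfl} tend to zero. Thus \eqref{eq-mfl} fails if the entropy is constrained in one ball only.

\subsection{Sharpness of the Tail Bound}\label{app-tail}

Fix $R>0$ and let $d\to\infty$. Take $P_\theta=N(\theta,I_d)$, $\theta_0=0$, $l=d^2$, $m=d$ and $\eps_l^2=Kd/l$, where $K=\max\{1,2/c_4^2\}$. Since $\rho(\theta)^2=2-2e^{-\|\theta\|^2/8}$, for large $d$ we can choose $w$ with $\rho(w)=R\eps_l$, and then $\|w\|^2\sim4R^2\eps_l^2$. Let $V=\{\pm l^{-1/2}\}^d$ and $\Theta=\{0,w\}\cup V$, with the uniform prior. Set
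\[
\mathcal Q=\{\delta_0\}\cup\{(1-\gamma)\delta_v+\gamma\delta_w:v\in V\},
\qquad\gamma=\frac1{1+8KR^2}.
\]
Because $\log|\Theta|\le d$, Assumption~\ref{as-ent} holds, and Assumption~\ref{as-prior} holds with $Q^\circ=\delta_0$ and $c_5=1$.

Here $L(\theta)=l\|\theta\|^2/2-\sqrt l\,\langle\theta,\xi\rangle$ with $\xi\sim N(0,I_d)$. In probability,
\[
\frac1d\min_{v\in V}L(v)\to\frac12-\sqrt{\frac2\pi}<-\frac14,
\qquad\frac{L(w)}d\to2KR^2 .
\]
Since $(1-\gamma)/4=2KR^2\gamma$, the least value of $Q[L]/d$ among the mixtures has a negative limit. On the other hand $\delta_0[L]=0$, and $0\le\KL(Q,\Pi)/m\le1$ for every $Q$. So $\Qh^{(j)}$ is one of the mixtures with probability tending to one, and
\[
\liminf_{d\to\infty}\E\,\Qh^{(j)}(\rho\ge R\eps_l)\ge\frac1{1+8KR^2}.
\]
Both $l\eps_l^2$ and $m$ tend to infinity, so the bound in Theorem~3 of MFL tends to zero. That bound therefore fails for every fixed $R$, and the order $R^{-2}$ in \eqref{eq-mass} cannot be improved.

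\end{document}
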